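# Decomposable Submodular Function Minimization with $\tilde O(n^{4/5})$ Weighted Total Variation Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many oracle calls are needed to minimize a sum of a fixed number of submodular functions on $n$ elements. For integer-valued, polynomially bounded functions, the best published guarantees are linear in $n$, up to logarithms. We give a randomized algorithm that finds an exact minimizer with $\tilde O(n^{4/5})$ calls to weighted total variation oracles of the summands. For real values, its dependence on the accuracy is logarithmic. We also show that discrete minimization oracles alone need $\Omega(n)$ calls in the worst case, even with dual certificates, two summands and marginal values in $\{-1,0,1\}$. The two oracles are thus polynomially separated. We count oracle calls only and make no claim on running time.

## 1 Introduction

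A set function $F$ on $V=\{1,\dots,n\}$ is submodular if $F(A)+F(B)\ge F(A\cup B)+F(A\cap B)$ for all $A,B\subseteq V$. Graph cuts and many energies used in segmentation have this property. We normalize all functions so that $F(\varnothing)=0$.

General algorithms for submodular function minimization (SFM) are costly on large ground sets. Much work therefore considers the decomposable problem
$$\min_{A\subseteq V}F(A):=\sum_{i=1}^rF_i(A),$$
where each $F_i$ is submodular and easy to optimize alone. Kumar, Bach and Pock [1] contrast two meanings of "easy". Continuous methods call a total variation (TV) oracle, whereas often only a discrete minimization oracle is at hand. This raises two questions. How far can TV oracles reduce the number of calls? Can discrete oracles do as well?

**Problem setting and approach.** Let $B(F_i)$ be the base polytope and $f_i$ the Lovász extension of $F_i$. The two oracles are as follows.

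- ${\rm SFMD}_i(u)$ returns a minimizer $A$ of $F_i(A)-u(A)$ and a dual certificate, that is, some $s\in B(F_i)$ with $\sum_j\min(s_j-u_j,0)=F_i(A)-u(A)$.
- ${\rm TV}_i(t,\lambda)$, for positive weights $\lambda$, returns the minimizer of $\sum_j(s_j-t_j)^2/\lambda_j$ over $s\in B(F_i)$. Equivalently, it minimizes $f_i(w)-t^\top w+\frac12\sum_j\lambda_jw_j^2$.

A *round* is one call to each summand.

First-order methods are slow because improving a dual solution may require moving flow along a path of length $n$. We link the elements of such paths to about $n^{4/5}$ random terminals, by flows that can be pushed in either direction. These flows can repair violations of flow conservation, so conservation can be relaxed. The relaxed problem is better conditioned outside $\tilde O(n^{4/5})$ directions, which cutting planes handle at an additive cost. The linking flows are themselves found by solving relaxed problems, so the flows and the solver improve each other in stages.

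**Related work.** Projection methods for this problem were developed in [2, 3, 4]. Ene, Nguyen and Végh [5] showed that accelerated coordinate descent needs $O(n)$ projections per summand to halve the error, and that their bounds on the condition numbers are tight. Li and Milenkovic [6] use weighted projections, and their sequential bound has the same order. The accelerated method of [1] has error $O(\Delta\sqrt n/t)$ after $t$ iterations, where $\Delta$ is a diameter of the base polytopes. With bounded marginals, this again gives order $n$ iterations for an exact solution.

Cutting-plane methods use $\tilde O(n)$ subgradients [7], and $\Omega(n)$ subgradients are necessary when no other oracle is available [8]. Better bounds hold for summands with small supports [9, 10]. In particular, [9] approximates residual functions by graphs, losing a factor quadratic in the support size. We need a graph only along one segment of the base polytope, and lose $O(\log^2n)$. We know of no published bound sublinear in $n$ for general polynomially bounded summands.

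**Contributions.** We prove two theorems. The notation $\tilde O$ hides factors polynomial in $r$, $\log n$ and $\log\log(4M/\eta)$.

**Theorem 1.** *Let $|F(A)|\le M$ for all $A$, and let $0<\eta\le M$. Given $M$ and $\eta$, a randomized algorithm uses $\tilde O(n^{4/5}\log(2M/\eta))$ rounds of weighted TV calls and, with probability at least $1-2/n$, returns a set $A$ with $F(A)\le\min F+\eta$.*

For integer-valued $F$, the choice $\eta=1/2$ gives an exact minimizer. We work with exact real arithmetic. Between calls, the algorithm solves explicit convex programs and computes means of truncated Gaussians. This work is not counted.

**Theorem 2.** *For $r=2$, there is a distribution over integer-valued submodular $F_1,F_2$ with marginals in $\{-1,0,1\}$, equipped with valid oracles ${\rm SFMD}_i$, with the following property. Any randomized algorithm whose only access is $T$ calls to these oracles finds a minimizer with probability at most $(2T+1)/(n-1)$.*

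## 2 Review of Submodular Function Minimization

We use the following standard facts [11, 12].

**Base polytope.** Write $s(A)=\sum_{j\in A}s_j$, and let
$$B(F)=\{s:\ s(V)=F(V),\ s(A)\le F(A)\ \ \forall A\}.$$
We have $B(\sum_iF_i)=\sum_iB(F_i)$. The Lovász extension $f(w)=\max_{s\in B(F)}s^\top w$ satisfies $f(w\vee w')+f(w\wedge w')\le f(w)+f(w')$. If $F(V)=0$, then $f(w)=\int_{\mathbb R}F(\{w\ge\alpha\})\,d\alpha$.

**SFM and separable optimization.** Let $s^\circ$ be the minimum-norm point of $B(F)$. Each set $A=\{s^\circ\le-\alpha\}$ satisfies $s^\circ(A)=F(A)$ and minimizes $F+\alpha|\cdot|$. Hence one TV call implements one discrete call.

If $u(V)=F_i(V)$, the certificate $s$ of a discrete call satisfies
$$\|s-u\|_1=2\max_A\,\big(u(A)-F_i(A)\big).\tag{1}$$

A point of $B(F)$ that does not minimize a separable convex function admits a feasible descent direction of the form $e_a-e_b$.

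**Flows.** A flow is a vector $\mu\in\mathbb R_+^{V\times V}$, with divergence $\operatorname{div}\mu=\sum_{a,b}\mu_{ab}(e_a-e_b)$. We write $\operatorname{cut}_\mu(A)$ for the mass of arcs with exactly one end in $A$. A *transport* of $y$ is a flow from $\{y>0\}$ to $\{y<0\}$ with divergence $y$. Its mass is $\|y\|_1/2$.

By adding dummy elements, we assume that $n$ exceeds a large absolute constant.

## 3 Flows Inside Base Polytopes

### 3.1 Single submodular function

The *atoms* of a family of sets are the maximal subsets of $V$ that no member of the family splits. The next lemma adapts Razborov's random-function argument for submodular complexity measures [13] to a setting without complements.

**Lemma 1.** *Let $H$ be submodular with $H(V)=0$, and let $\pm y\in B(H)$. Then the atoms $C$ of any sets $A_1,\dots,A_k$ satisfy $\sum_C|y(C)|\le4\sum_tH(A_t)$.*

**Proof.** The Lovász extension $h$ is subadditive, is invariant under adding constants, and satisfies $|y^\top w|\le h(w)$. Let $w_t=1_{A_1}+\dots+1_{A_t}$, and let $S_t$ be a uniformly random union of atoms of $A_1,\dots,A_t$. Put $E_t=\mathbb E\,h(w_t+1_{S_t})$, so that $E_0=0$.

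Take independent copies $S,S'$ of $S_{t-1}$ and write $A=A_t$. Set
$$u=w_{t-1}+1_S+2\cdot1_A-1,\qquad u'=w_{t-1}+1_{S'}.$$
Since $u\ge u'$ on $A$ and $u\le u'$ outside $A$,
$$u\vee u'=w_t+1_{(S\cap A)\cup(S'\setminus A)},\qquad (u\wedge u')+1=w_t+1_{(S'\cap A)\cup(S\setminus A)}.$$
Both sets on the right are distributed as $S_t$. Thus $2E_t\le2E_{t-1}+2H(A)$, and so $E_k\le\sum_tH(A_t)$.

Let $U$ be the union of the atoms with $y(C)>0$. Now take $u=w_k+1_{S_k}$ and $u'=w_k+1_{S_k\triangle U}$, which have the same law. Since $u\vee u'-u\wedge u'=1_U$,
$$y(U)\le h(u\vee u')+h(u\wedge u')\le h(u)+h(u').$$
Taking expectations gives $\sum_C|y(C)|=2y(U)\le4E_k$. ∎

**Proposition 1.** *There is $\kappa=O(\log^2n)$, with $\kappa\ge1$, such that for every submodular $F$ and all $s,s'\in B(F)$, some transport $\mu$ of $s'-s$ satisfies*
$$\operatorname{cut}_\mu(A)\le\kappa\,\big(2F(A)-s(A)-s'(A)\big)\qquad\text{for all }A.$$

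**Proof.** Let $H=2F-s-s'$ and $y=s'-s$. Then $H\ge0$ and $\pm y\in B(H)$. For weights $\omega_A\ge0$, define
$$\operatorname{dist}(a,b)=\sum_A\omega_A|1_A(a)-1_A(b)|.$$
By the minimax theorem, it suffices to find, for each $\omega$, a transport whose cost for $\operatorname{dist}$ is at most $\kappa\sum_A\omega_AH(A)$. By Kantorovich duality, this means bounding $y^\top\phi$ by the same quantity for every 1-Lipschitz $\phi$. We may assume that at most $n^2$ weights are nonzero, by taking a basic solution that minimizes $\sum_A\omega_AH(A)$ with the distances fixed.

For $t\in2^{\mathbb Z}$, set $x_A^t=\min(1,2\omega_A/t)$ if $\omega_A\ge t/(2n^2)$, and $x_A^t=0$ otherwise. For any pair at distance more than $t$, the sets separating it have total $x^t$-weight at least one. The greedy set cover bound [14] gives a family $\mathcal A_t$ separating all such pairs, with
$$\sum_{A\in\mathcal A_t}H(A)\le C_t:=(1+2\ln n)\sum_Ax_A^tH(A).$$
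If there is no such pair, take $\mathcal A_t$ empty.

On each atom of $\mathcal A_t$, let $\phi_t$ equal the value of $\phi$ at one point of that atom. Then $\|\phi-\phi_t\|_\infty\le t$, and $\phi_t$ is constant for large $t$. Lemma 1, applied to $\mathcal A_t\cup\mathcal A_{2t}$, gives
$$y^\top\phi=\sum_ty^\top(\phi_t-\phi_{2t})\le\sum_t12t(C_t+C_{2t})=18\sum_ttC_t.$$
Finally, $\sum_ttx_A^t=\sum_{t\le2n^2\omega_A}\min(t,2\omega_A)=O(\omega_A\log n)$. ∎

### 3.2 Sum of submodular functions

Fix $\hat s_i\in B(F_i)$. Let $G_i=F_i-\hat s_i\ge0$ and $Z=\prod_iB(G_i)$, so that $0\in Z$. For a tuple $z=(z_1,\dots,z_r)$, write $\bar z=\sum_iz_i$ and $|z|_j=\sum_i|z_{ij}|$. We also fix a vector $d\in B(\sum_iG_i)$ with $\|d\|_1\le1$. It will be the unknown direction to an optimal solution.

The next lemma is a form of the proximity lemma of [5].

**Lemma 2.** *Some $z\in Z$ satisfies $\bar z=d$ and $|z|_j\le1$ for all $j$.*

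**Proof.** Otherwise, by separation, there is a tuple $w$ with $\sum_ig_i(w_i)<\sum_iw_i^\top z_i$ for all tuples $z$ such that $\bar z=d$ and $\max_j|z|_j\le1$.

Let $I_j=[\min_iw_{ij},\max_iw_{ij}]$, with midpoint $u_j$. In coordinate $j$, put $(1+d_j)/2$ on a summand minimizing $w_{ij}$, and $-(1-d_j)/2$ on one maximizing it. This gives
$$\sum_ig_i(w_i)<d^\top u-\tfrac12\sum_j|I_j|.$$
Now $d^\top u=\int d(\{u\ge\alpha\})\,d\alpha$. For $\alpha\notin\bigcup_jI_j$, all the level sets coincide, so the integrand is at most $\sum_iG_i(\{w_i\ge\alpha\})$. For other $\alpha$ it is at most $1/2$. Since $G_i\ge0$, this is a contradiction. ∎

A *coloured path* is a simple path in $V$ whose arcs carry colours in $\{1,\dots,r\}$. For a weighted family of such paths, let $\nu_i$ be the flow of colour $i$, and let $p_j$ be the weight of the paths containing $j$.

**Proposition 2.** *There are $z^*\in Z$, $\tau\in[\frac12,1]$, and at most $rn^2+n+1$ coloured paths of total weight at most one, such that $\bar z^*=\tau d$,*
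$$\operatorname{cut}_{\nu_i}(A)\le2\kappa\,(G_i(A)-z_i^*(A))\qquad\text{for all }i,A,\tag{2}$$
*and $|z^*|_j\le\Gamma p_j+1/n$ for all $j$, where $\Gamma=O(\kappa\log n)$.*

**Proof.** The number of paths can be reduced at the end by Carathéodory's theorem. The other conditions, except the last, define a compact convex set. Fix a probability vector $\omega$ and let $N(z)=\sum_j\omega_j|z|_j$. By the minimax theorem, it suffices to find a point of this set with $N(z^*)\le\Gamma\omega^\top p+1/n$.

Let $\chi(\tau)=\min\{N(z):z\in Z,\ \bar z=\tau d\}$. This function is convex and nondecreasing on $[0,1]$. It satisfies $\chi(0)=0$, and $\chi(1)\le1$ by Lemma 2.

Choose $J=O(\kappa\log n)$ with $(1+1/\kappa)^J>16n+1$. Put $g=1/(4J)$ and $\epsilon=1/(4n)$. For $t=0,\dots,J$, let $a_t$ be the right derivative of $\chi$ at $\tau_t=\frac12+tg$. Since $0\le a_0\le a_J\le4$, some $t<J$ satisfies
$$a_{t+1}-a_t\le(a_t+\epsilon)/\kappa.$$

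Let $z,z'$ attain $\chi(\tau_t)$ and $\chi(\tau_{t+1})$. Set $z^*=(z+z')/2$ and $\tau=\tau_t+g/2$. Apply Proposition 1 to each pair $z_i,z_i'$, and give the resulting transport colour $i$. The union of these flows has divergence $gd$. Decompose it into simple paths and cycles, and discard the cycles. The remaining paths have total weight at most one and satisfy (2).

Let $y=(\operatorname{div}\nu_i)_i$, so that $\bar y=gd$ and $N(y)\le2\omega^\top p$. By (2), $z^*+y/(2\kappa)\in Z$. Therefore
$$\frac{a_tg}{2\kappa}\le\chi\Big(\tau+\frac g{2\kappa}\Big)-\chi(\tau)\le N(z^*)-\chi(\tau)+\frac{N(y)}{2\kappa}\le\frac{(a_{t+1}-a_t)g}4+\frac{\omega^\top p}\kappa.$$
This gives $a_t\le\epsilon+16J\omega^\top p$. Hence
$$N(z^*)\le\chi(\tau_{t+1})\le a_{t+1}\le2a_t+\epsilon\le32J\omega^\top p+1/n.\qquad∎$$

We fix $z^*$ and these paths. They are used only in the analysis.

## 4 Fast Minimization with Weighted Total Variation

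### 4.1 Acceleration with few flat directions

We combine the coupling step of accelerated methods [15, 16] with the center-of-gravity method for a Gaussian measure. We use Grünbaum's inequality: a halfspace whose boundary contains the mean of a log-concave distribution has mass at least $1/e$ [17].

**Proposition 3.** *Let $P$ be 1-strongly convex for $\|\cdot\|_Q$ and 1-smooth for $\|\cdot\|_H$, where $Q,H$ are known positive definite matrices and $H\preceq\beta Q$. Assume that $H\preceq K^2Q$ on a subspace of codimension at most $k$, with $K,k\ge1$. Given $\epsilon$ and $x_0$ with $P(x_0)-\min P\le\epsilon$, one can reach error $\epsilon/2$ with $O((K+k)\log(2Kk\beta))$ evaluations of $P$ and $\nabla P$.*

**Proof.** Change variables so that $Q=I$, and let $x^*$ be the minimizer. We run $t$ steps and set $\sigma^2=\epsilon/(16K\ln4t)$. We maintain a point $x$, initially $x_0$, and a convex set $S$, initially the whole space.

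In each step, let $v$ be the mean of $\mathcal N(x_0,\sigma^2I)$ conditioned on $S$. Compute
$$y=x+(v-x)/K,\qquad g=\nabla P(y),\qquad y'=y-H^{-1}g.$$
If $g=0$, return $y$. If $P(y')\le P(x)-\epsilon/(4K)$, replace $x$ by $y'$. Otherwise, intersect $S$ with $\{u:g^\top(u-v)\le0\}$.

Suppose that the error of $x$ stays above $\epsilon/2$. Then $x$ is replaced at most $2K$ times. In a cutting step, smoothness gives $P(y)-P(x)\ge\frac12\|g\|_{H^{-1}}^2-\epsilon/(4K)$. Using convexity and $v-y=(K-1)(y-x)$,
$$g^\top(v-x^*)\ge P(x)-P(x^*)+K\big(P(y)-P(x)\big)\ge\frac\epsilon4+\frac K2\|g\|_{H^{-1}}^2\ge\omega\|g\|_{H^{-1}},$$
where $\omega=\sqrt{\epsilon K/2}$.

The final $S$ thus contains $x^*+U$, where $U$ is the set of $\zeta$ such that $|g^\top\zeta|\le\omega\|g\|_{H^{-1}}$ for every cut $g$. The set $U$ is symmetric and $\|x^*-x_0\|^2\le2\epsilon$. So the Gaussian mass of $S$ is at least $e^{-\epsilon/\sigma^2}\,\mathbb P(\zeta\in U)$, with $\zeta\sim\mathcal N(0,\sigma^2I)$.

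Write $\zeta=\zeta_1+\zeta_2$, where $\zeta_1$ lies in the span of the at most $k$ eigenvectors of $H$ with eigenvalue above $K^2$. The two parts are independent.

- Each $g^\top\zeta_2$ has standard deviation at most $\sigma K\|g\|_{H^{-1}}$. A union bound gives $\mathbb P(\zeta_2\in U/2)\ge1/2$.
- If $\|\zeta_1\|\le\sigma/\sqrt\beta$, then $\zeta_1\in U/2$. This has probability at least $(5\beta k)^{-k/2}$.

Each cut multiplies the mass of $S$ by at most $1-1/e$. Hence $t=O(K\ln4t+k\ln5\beta k)$, which fails for a suitable $t$ of the stated order. ∎

### 4.2 Patches and the relaxed problem

Let $\delta$ be a failure probability, fixed in Section 5. Set
$$c=\tfrac1{200},\qquad b=\lceil C\log(nr/\delta)\rceil,\qquad m=64bn^{4/5}+2\sqrt{rn},\qquad K=(rb)^{C'}n^{4/5},$$
where $C$ and then $C'$ are large absolute constants.

A *patch* is a matrix $D$ with $n$ rows, together with a map $R$ from the Euclidean unit ball to $Z$ that is computable in $\tilde O(1)$ rounds. For all $\xi,\xi'$ in the ball, we require
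$$\|\overline{R(\xi)}-D\xi\|_1\le1,\qquad\|R(\xi)-R(\xi')\|_1\le m,\qquad\|D\xi\|_1\le\sqrt n.\tag{3}$$
The zero matrix is a patch. Given $J$ patches, their *average* $[D^1\cdots D^J]/J$ is a patch, with the averaged map.

A patch has *strength* $a\in[0,1]^n$ if $\|D^\top w\|_2^2\ge\sum_ja_j^2w_j^2$ on a subspace of codimension $\tilde O(n^{4/5})$. For such a patch, and for tuples $z$ and $w$, define
$$\lambda_j=K^2\Big(a_j^2+\frac1n\Big),\qquad\|z\|_\lambda^2=\sum_{i,j}\frac{z_{ij}^2}{\lambda_j},$$
$$\|w\|_Q^2=c^2\Big(\|D^\top w_1\|_2^2+\frac{\|w_1\|_2^2}n+\sum_i\|w_i-w_1\|_2^2\Big).$$
The relaxed problem is
$$\min_{z\in Z,\;v}\ \Psi(z,v):=\Phi(v)+\tfrac12\|z\|_\lambda^2+\tfrac12\|v\|_\lambda^2+\tfrac12\|z-v\|_{Q^{-1}}^2,\tag{4}$$
where $\Phi$ is a known closed convex function with $\Phi(0)=0$ and $\Phi\ge-1$.

We also use (4) with *two copies*. Then $z=(z^+,z^-)\in Z^2$, $v=(v^+,v^-)$, and the squared norms are summed over the copies.

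**Proposition 4.** *Problem (4), with one or two copies, can be solved to accuracy $c/n$ in $\tilde O(n^{4/5})$ rounds. From the solution, one computes for each copy a point $\tilde z\in Z$ with*
$$\|(1+2c)\bar{\tilde z}-\bar v\|_1\le4c.\tag{5}$$
*With two copies, moreover, $\|\tilde z^+-\tilde z^-\|_1\le\|v^+-v^-\|_1+2\sqrt{rn}+2cm$.*

**Proof.** Consider the dual function
$$P(w)=\max_{z\in Z}\big[\langle z,w\rangle-\tfrac12\|z\|_\lambda^2\big]+\max_v\big[-\langle v,w\rangle-\Phi(v)-\tfrac12\|v\|_\lambda^2\big]+\tfrac12\|w\|_Q^2,$$
with maximizers $z(w)$ and $v(w)$. Let $\Lambda$ multiply coordinate $j$ by $\lambda_j$. Then $z_i(w)={\rm TV}_i(\hat s_i+\Lambda w_i,\lambda)-\hat s_i$. So $P(w)$ and $\nabla P(w)=z(w)-v(w)+Qw$ cost one round per copy.

The function $P$ is strongly convex for $Q$ and smooth for $H=2\Lambda+Q$. We have $H\preceq\beta Q$ with $\beta=O(rnK^2)$. When $w_1$ lies in the subspace defining the strength,
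$$\|w\|_\Lambda^2\le2r\|w_1\|_\Lambda^2+2\sum_i\|w_i-w_1\|_\Lambda^2\le(4rK^2/c^2)\|w\|_Q^2.$$
Also $P\ge0$ and $P(0)\le1$. Repeated use of Proposition 3 therefore reaches error $c/(n\beta)$ in $\tilde O(n^{4/5})$ rounds.

For every feasible $(z,v)$,
$$P(w)+\Psi(z,v)\ge\tfrac12\|z-v+Qw\|_{Q^{-1}}^2\ge0.$$
At $(z(w),v(w))$ the first inequality is an equality, and its right side is at most $\beta(P(w)-\min P)$. This pair thus has the required accuracy.

Since $\Psi(0,0)=0$ and $\Phi\ge-1$, the difference $e=z-v$ in each copy has $\|e\|_{Q^{-1}}\le2$. Testing against $w=\operatorname{sign}(e)$ and using (3) gives $\|e\|_1\le\sqrt{rn}$. Testing against tuples with $w_1=\dots=w_r$ shows that
$$\bar e=2c(D\xi+\xi'/\sqrt n)\qquad\text{for some }\xi,\xi'\text{ with }\|(\xi,\xi')\|_2\le1.$$
Take $\tilde z=(z+2cR(-\xi))/(1+2c)$. Both claims now follow from (3). ∎

### 4.3 Learning a patch

A single flow that is feasible in both directions can be split into one flow per source, to be used with independent coefficients. We learn the splitting by reweighting arcs across violated cuts, in the spirit of Assadi's matching algorithm [18].

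**Proposition 5.** *Let $z^\circ$ and $y$ be known tuples with $z^\circ\pm y\in Z$, $\|\bar z^\circ\|_1\le2$ and $\|y\|_1\le m$. Let $S,U\subseteq V$ be disjoint, and let $0<\rho\le1$. Suppose that a vector $x$ is nonnegative outside $U$ and satisfies $\|(1+2c)\bar y-x\|_1\le4c$. In $\tilde O(m)$ rounds, with probability at least $1-\delta$, one finds:*

- *a set $S^\circ\subseteq S$ containing all but at most $8/\rho$ of the $j\in S$ with $x_j\ge\rho/2$;*
- *probability vectors $\pi_j$ on $U$, and a patch whose columns are $\rho(e_j-\pi_j)/(32\kappa(r+1))$ for $j\in S^\circ$.*

**Proof.** For each $i$, keep a list of sets, initially empty. Let $\mu_i$ minimize $\sum\mu_{ab}\ln\mu_{ab}$ among the transports of $y_i$ that satisfy
$$\operatorname{cut}_\mu(A)\le\kappa(G_i(A)-z_i^\circ(A))\qquad\text{for all listed }A.$$
This program is always feasible, by Proposition 1.

*Construction.* Decompose the coloured flow $(\mu_i)_i$ into cycles and paths from $\{\bar y>0\}$ to $\{\bar y<0\}$. Let $\phi_j$ be the weight of the paths from $j$ to $U$, and let $S^\circ=\{j\in S:\phi_j\ge\rho/4\}$. Paths ending outside $U$ have total weight at most $4c$. Hence
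$$\sum_{j\in S}\max\big(0,\ x_j/(1+2c)-\phi_j\big)\le8c\le1.$$
Each $j\in S\setminus S^\circ$ with $x_j\ge\rho/2$ contributes at least $\rho/8$. This proves the first claim.

For $j\in S^\circ$, scale the paths from $j$ to $U$ by $\rho/(8\kappa\phi_j)$. Let $\pi_j$ be the distribution of their endpoints. Let column $j$ of a matrix $D_i$ be the divergence of their arcs of colour $i$. Then, for $\|\xi\|_\infty\le1$,
$$|(D_i\xi)(A)|\le\operatorname{cut}_{\mu_i}(A)/(2\kappa),\qquad\|D_i\xi\|_1\le\|y_i\|_1/2.$$

*Tests.* Draw $O(\log(nm/\delta))$ independent uniform sign vectors $\xi$. For each of them and each $i$, minimize $G_i-z_i^\circ-D_i\xi$ with the discrete oracle. If a returned set $A$ has value below $-1$, add it to list $i$ and repeat the construction. Otherwise, stop.

An added set has $X:=\operatorname{cut}_{\mu_i}(A)>2\kappa(G_i(A)-z_i^\circ(A)+1)$. So $X\ge2$, and the next transport $\mu_i'$ has cut at most $X/2$. By the Pythagorean inequality for entropy minimization over a convex set [19], the objective increases by at least ${\rm KL}(\mu_i'\|\mu_i)$. By the log-sum inequality, this is at least $X(1-\ln2)/2\ge0.3$. The objective ranges over an interval of length at most $\|y_i\|_1\ln n$. There are therefore $O(m\log n)$ repetitions.

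By the Paley–Zygmund inequality, $\mathbb P(\xi^\top u\ge\|u\|_2/2)\ge3/32$ for every $u$. Hence, with probability at least $1-\delta$, the matrices that pass the tests satisfy
$$z_i^\circ(A)+\tfrac12\|D_i^\top1_A\|_2\le G_i(A)+1\qquad\text{for all }i,A.$$
Indeed, a single violating pair $(i,A)$ makes each test fail with probability at least $3/32$.

*The patch.* Given $\|\xi\|_2\le1$, call the discrete oracle of $G_i$ at $z_i^\circ+D_i\xi/2$. By the last inequality and (1), its certificate $s_i\in B(G_i)$ lies within $\ell_1$-distance 2 of that point. Set
$$R(\xi)=\frac{(s_1,\dots,s_r)}{2r+2},\qquad D=\frac{\sum_iD_i}{4r+4}.$$
The first quantity in (3) is at most $(2+2r)/(2r+2)=1$. The second is at most $(m/2+4r)/(2r+2)\le m$. The third bound holds because $D$ has at most $n$ columns, each of $\ell_1$-norm at most one. ∎

### 4.4 The algorithm

Let $\ell=2^L$ be the power of two in $[n^{1/5},2n^{1/5})$. The *scales* are the powers of two in $[n^{-2/5},n^{-1/5}]$. Let $J$ be $L$ times the number of scales.

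We draw terminals $V=T_0\supseteq\dots\supseteq T_L$, keeping each element independently with probability $1/2$ at each level. Put $N_q=2n/2^q$. Hitting long paths by random terminals goes back to [20], and interpolating from coarser levels is the idea of multigrid methods.

Given a scale $\rho$, a level $q$, a set $U\subseteq T_{q+1}$ and $S=T_q\setminus U$, we use (4) with two copies and
$$\Phi(v)=-\frac1{\rho N_q}\sum_{j\in S}\min(\rho,x_j),\qquad x=\tfrac12(\bar v^+-\bar v^-).\tag{6}$$
We set $\Phi=+\infty$ unless all of the following hold:

- $x\ge0$ on $S$, $x\le0$ on $U$, and $x=0$ elsewhere;
- $\|\bar v^++\bar v^-\|_1\le2$;
- $\|v^+-v^-\|_1\le64b\rho n$.

If $|T_q|\le N_q$, then $\Phi\ge-1$. By Proposition 4, the tuples $z^\circ=(\tilde z^++\tilde z^-)/2$ and $y=(\tilde z^+-\tilde z^-)/2$ then satisfy the hypotheses of Proposition 5.

**Algorithm 1 (one improvement step).**

*Input:* points $\hat s_i\in B(F_i)$ with sum $\hat x$, and a convex function $\varphi$ that is 1-Lipschitz for $\|\cdot\|_1$.

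1. Draw the terminals. Start with the zero patch and $a=0$.
2. Repeat the following *stage* $\lceil\log_2n\rceil$ times.
   - For each scale $\rho$, set $U_L^\rho=T_L$. For $q=L-1,\dots,0$, solve (4) with the current patch, objective (6) and $U=U_{q+1}^\rho$. Apply Proposition 5, and set $U_q^\rho=U_{q+1}^\rho\cup S^\circ$.
   - Replace the current patch by the average of the $J$ new patches.
   - Let $\rho_j$ be the largest scale with $j\in U_0^\rho$, or $0$ if there is none. Set $a_j=\rho_j/(32\kappa(r+1)J\sqrt{L\ell})$.
3. Solve (4) with one copy and $\Phi(v)=\max\{-1,\ \varphi(\hat x+\bar v)-\varphi(\hat x)\}$. Return $\hat s+\tilde z$.

## 5 Theoretical Analysis

The paths of Proposition 2 do not depend on the terminals. By Chernoff and union bounds, with probability at least $1-\delta$ the following hold at every level and for every path:

- (i) $|T_q|\le N_q$.
- (ii) Any $b2^q$ consecutive nodes of the path include a node of $T_q$.
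- (iii) For $q<L$, any $b$ consecutive $T_q$-nodes of the path include a node of $T_{q+1}$.

We assume these events and the success of all calls to Proposition 5. A run that exceeds its budget of calls is aborted.

**Lemma 3.** *The patch produced by each stage has strength $a$.*

**Proof.** Fix a scale and omit it from the notation. For $j\in U_q\setminus U_{q+1}$, let $g_q(j)=w_j-\pi_j^\top w$. For other $j$, let $g_q(j)=0$.

From $j_0\in U_0$, run the following chain: $j_{q+1}=j_q$ if $j_q\in U_{q+1}$, and $j_{q+1}\sim\pi_{j_q}$ otherwise. If $w$ vanishes on $T_L$, then $w_{j_0}=\sum_q\mathbb E\,g_q(j_q)$.

Let $\omega_q(j)=\sum_{j_0\in U_0}\mathbb P(j_q=j\mid j_0)$. At most $n/\ell$ elements have $\omega_q(j)>\ell$. Impose the linear condition $g_q(j)=0$ for each of them. Jensen's inequality then gives
$$\sum_{j\in U_0}w_j^2\le L\sum_{q,j}\omega_q(j)g_q(j)^2\le L\ell\sum_q\|g_q\|_2^2.$$
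Multiply by $\rho^2$ and sum over the scales. Since $\|D^\top w\|_2^2=(32\kappa(r+1)J)^{-2}\sum_{\rho,q}\rho^2\|g_q^\rho\|_2^2$, we obtain $\sum_ja_j^2w_j^2\le\|D^\top w\|_2^2$. We imposed at most $|T_L|+Jn/\ell=\tilde O(n^{4/5})$ conditions. ∎

For $0<\theta\le1$, call a patch *$\theta$-good* if its weights satisfy
$$\theta^2\sum_j\frac{((\Gamma+1)p_j+1/n)^2}{\lambda_j}\le c.\tag{7}$$

**Proposition 6.** *A stage that starts from a $\theta$-good patch produces, for every scale $\rho$, a set $U_0^\rho$ with*
$$\sum_{j\notin U_0^\rho}p_j=O(\kappa b^2L\rho n/\theta).\tag{8}$$
*If $\theta\le1/2$, the new patch is $2\theta$-good.*

**Proof.** *One level.* Fix $\rho$ and $q$. Let $(z,v)$ be the computed solution of (4), and let $x$ be as in (6). Consider pairs $(\mathcal P,j)$ formed by a path and one of its nodes $j\in S$. Each pair has the weight of its path. Call the pair *served* if the first node of $T_{q+1}$ at or after $j$ exists and belongs to $U_{q+1}$.

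Let $W$ be the weight of the served pairs with $x_j<\rho/2$. We claim that
$$W\le8\kappa b\rho N_q/\theta.\tag{9}$$

Suppose not. For each of these pairs, send its weight along its path from $j$ to that terminal. By (iii), each arc of a path is used at most $b$ times. Scale all these flows by $4\rho N_q/W\le\theta/(2\kappa b)$, and let $y_i^*$ be the divergence of colour $i$. By (2) and $0\in Z$, both tuples
$$v^{*\pm}=\theta z^*\pm y^*$$
belong to $Z$.

The vector $x^*=\bar y^*$ has the signs required in (6), and $x_j^*\le1$. Its positive entries sum to $4\rho N_q$, and they all occur where $x_j<\rho/2$. We have $\|\bar v^{*+}+\bar v^{*-}\|_1=2\theta\tau\|d\|_1\le2$. By (ii), each flow uses at most $b2^{q+1}$ arcs, so
$$\|v^{*+}-v^{*-}\|_1\le4\cdot b2^{q+1}\cdot4\rho N_q=64b\rho n.$$
Thus $v^*$ lies in the domain of $\Phi$. Moreover, $|v^{*\pm}|_j\le\theta((\Gamma+1)p_j+1/n)$. By (7), the quadratic terms of $\Psi(v^*,v^*)$ sum to at most one.

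Move from $(z,v)$ toward $(v^*,v^*)$ with step $\gamma=\rho/2$. Wherever $x_j^*>0$, the new coordinate is still at most $\rho$. The new value of $\Phi$ is therefore at most $(1-\gamma)\Phi(v)-4\gamma$. By convexity of the quadratic terms and $\Psi\ge-1$, the new objective is at most
$$(1-\gamma)\Psi(z,v)-3\gamma\le\Psi(z,v)-\rho.$$
This contradicts the accuracy $c/n<\rho$, and proves (9).

Proposition 5 loses at most $8/\rho$ further sources, and each has $p_j\le1$. Since $\rho^2N_q\ge1$, the served pairs with $j\notin U_q$ have total weight $O(\kappa b\rho N_q/\theta)$.

*All levels.* Let $j\notin U_0$ lie on a path $\mathcal P$, and let $j_q$ be the first node of $T_q$ at or after $j$. If $j_L$ does not exist, then $j$ is among the last $b\ell$ nodes of $\mathcal P$.

Otherwise $j_L\in U_L$, so some $q$ has $j_q\notin U_q$ and $j_{q+1}\in U_{q+1}$. The pair $(\mathcal P,j_q)$ is then served at level $q$. By (ii), it accounts for at most $b2^q$ nodes $j$. Hence
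$$\sum_{j\notin U_0}p_j\le b\ell+\sum_{q<L}b2^q\,O(\kappa b\rho N_q/\theta),$$
which gives (8).

*The new weights.* We split $\sum_jp_j/(a_j^2+1/n)$ according to the value of $\rho_j$.

- Elements with $\rho_j=0$ have total $p$-weight $\tilde O(n^{3/5}/\theta)$, by (8) at the smallest scale. They contribute $\tilde O(n^{8/5}/\theta)$.
- If $\rho_j=\rho$ is not the largest scale, then $j\notin U_0^{2\rho}$. These elements contribute $\tilde O\big((\rho n/\theta)\,\ell/\rho^2\big)=\tilde O(n^{8/5}/\theta)$.
- Elements at the largest scale contribute $\tilde O(n\ell n^{2/5})=\tilde O(n^{8/5})$.

The hidden factors here are fixed powers of $rb$, independent of $K$. Since $p_j\le1$, the left side of (7), with $2\theta$ in place of $\theta$, is $\tilde O(\theta n^{8/5})/K^2$. This is at most $c$ when $C'$ is large enough. ∎

**Proposition 7.** *Fix $d$ with $\hat x+d\in B(F)$, $\|d\|_1\le1$ and $\gamma:=\varphi(\hat x)-\varphi(\hat x+d)\ge0$. Algorithm 1 uses $\tilde O(n^{4/5})$ rounds. With probability $1-O(\delta\log^3n)$, it returns points of the $B(F_i)$ whose sum $x'$ satisfies*
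$$\varphi(x')\le\varphi(\hat x)-\gamma/2+7c.$$

**Proof.** There are $O(\log^3n)$ calls to Propositions 4 and 5. This gives the number of rounds and the probability.

The zero patch is $\theta$-good for $\theta=2^{-\lceil\log_2n\rceil}$, because the left side of (7) is at most $(\Gamma+2)^2/K^2$. By Proposition 6, the last patch is 1-good.

In Step 3, compare with $z=v=z^*$. Convexity and $\tau\ge1/2$ give $\Phi(z^*)\le-\gamma/2$, and (7) gives $\|z^*\|_\lambda^2\le c$. The computed solution therefore has $\Phi(v)\le-\gamma/2+2c$. By convexity, (5) and $\gamma\le1$,
$$\varphi(x')-\varphi(\hat x)\le\frac{-\gamma/2+2c}{1+2c}+4c\le-\gamma/2+7c.\qquad∎$$

**Proof of Theorem 1.** Let $\epsilon=\eta/n^3$, and draw $\alpha$ uniformly from $\{0,\epsilon,\dots,(n^2-1)\epsilon\}$. Writing $t^\pm=\max(\pm t,0)$, we minimize over $B(F)$ the function
$$\varphi(x)=\tfrac12\sum_j\big[(x_j+\alpha)^-+(x_j+\alpha+\epsilon)^-\big].$$

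*Recovering a set.* Let $s^\circ$ be the minimum-norm point of $B(F)$. With probability at least $1-1/n$, no $-s_j^\circ$ lies in $(\alpha,\alpha+\epsilon)$. Assume this, and let $A^*=\{s^\circ\le-\alpha-\epsilon\}$. This set minimizes $F+(\alpha+\epsilon)|\cdot|$, so $F(A^*)\le\min F+\eta$.

For every $x$ and $\beta$,
$$\sum_j(x_j+\beta)^-=-x(A^*)-\beta|A^*|+\sum_{j\in A^*}(x_j+\beta)^++\sum_{j\notin A^*}(x_j+\beta)^-.$$
For $\beta\in\{\alpha,\alpha+\epsilon\}$, the last two sums vanish at $s^\circ$. Also $x(A^*)\le F(A^*)=s^\circ(A^*)$ for $x\in B(F)$. Thus, on $B(F)$,
$$\varphi(x)-\varphi(s^\circ)\ge\tfrac12\sum_{j\in A^*}(x_j+\alpha+\epsilon)^++\tfrac12\sum_{j\notin A^*}(x_j+\alpha)^-.$$
Any $x\in B(F)$ with error below $\epsilon/4$ therefore satisfies $A^*=\{x<-\alpha-\epsilon/2\}$.

*Distance to an optimum.* Given $\hat x\in B(F)$, let $x^*$ minimize $\varphi(x)+\frac15\|x-\hat x\|_1$ over $B(F)$. The derivatives of $\varphi$ along directions $e_a-e_b$ are multiples of $1/2$, and those of the penalty are at most $2/5$. So no such feasible direction decreases $\varphi$ at $x^*$, and $x^*$ minimizes $\varphi$. Comparing with $\hat x$ gives
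$$\|x^*-\hat x\|_1\le5\big(\varphi(\hat x)-\varphi(x^*)\big).$$

*Iteration.* One round provides initial points $\hat s_i$. Their error is at most $2M$, since $0\le\varphi\le2M$ on $B(F)$.

Suppose that the current error is at most $\Delta$. Divide all functions and vectors by $5\Delta$, and apply Proposition 7 with $d=(x^*-\hat x)/(5\Delta)$. The new error is at most $\Delta/2+35c\Delta<0.7\Delta$. Hence $I=O(\log(2nM/\eta))$ steps suffice. With $\delta=1/(n^2I)$, all of them succeed with probability at least $1-1/n$. ∎

## 6 A Lower Bound for Discrete Oracles

We hide an instance of set disjointness along a chain. A discrete call then reveals only a constant number of new positions on average.

**Proof of Theorem 2.** Let $P_k=\{1,\dots,k\}$. For bits $\beta(k)$ with $\beta(0)=\beta(n)=0$, define
$$F_\beta(A)=\min_{0\le k\le n}\big(|A\triangle P_k|-\beta(k)\big).$$
This function is submodular, because
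$$|A\triangle P_k|+|B\triangle P_l|\ge|(A\cap B)\triangle P_{\min(k,l)}|+|(A\cup B)\triangle P_{\max(k,l)}|.$$
Its marginals lie in $\{-1,0,1\}$. It equals $-\beta(k)$ on $P_k$ and is nonnegative on all other sets.

*The oracle.* Given $u$, let $\psi(k)=\min_A(|A\triangle P_k|-u(A))$, which does not depend on $\beta$. The minimum of $F_\beta-u$ is $\min_k(\psi(k)-\beta(k))$.

Read the bits at positions $1,\dots,n-1$ in increasing order of $\psi$, and stop at the first 1. Let $\beta'$ agree with $\beta$ at $0$, at $n$ and at the positions read, and equal 1 elsewhere. Then $F_{\beta'}\le F_\beta$, so $B(F_{\beta'})\subseteq B(F_\beta)$. Moreover, $F_{\beta'}-u$ and $F_\beta-u$ have the same minimum, attained at a position whose bit is known.

The oracle returns a minimizing set for that position, and a certificate for $F_{\beta'}$. This answer is valid for $F_\beta$ and depends only on $u$ and the bits read.

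*The distribution.* Independently for each $0<k<n$, set exactly one of $\beta_1(k),\beta_2(k)$ to 1, uniformly at random. Then choose $k^*$ uniformly among these positions and set both of its bits to 1. Let $F_i=F_{\beta_i}$. The unique minimizer of $F_1+F_2$ is $P_{k^*}$.

Run the algorithm on the instance before $k^*$ is planted. Whenever a position is read for the first time, its bit ends the scan with probability $1/2$. So at most $2T$ distinct positions are read in expectation. If $k^*$ is not among them, the run on the planted instance is identical. The output of that run equals $P_k$ for at most one $k$. Since $k^*$ is independent of the unplanted run, the success probability is at most $(2T+1)/(n-1)$. ∎

A function evaluation is a special case of a discrete call, so it is covered by this bound. A full subgradient counted at unit cost is not.

## 7 Conclusion

For a fixed number of integer-valued, polynomially bounded summands, weighted total variation oracles give an exact minimizer in $\tilde O(n^{4/5})$ calls. Discrete oracles need $\Omega(n)$ calls already for two summands. At high accuracy, no method that uses only discrete calls can therefore match the number of TV calls.

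We do not know the optimal exponent, nor whether the same bound holds for unweighted TV oracles or for discrete oracles combined with subgradients. The dependence on $r$ has not been optimized, and turning the saving in calls into a saving in running time remains open.
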